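# The Price of Independent Training in Collective Classification with Conditionally Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that are trained separately and combine their outputs only at test time give up some accuracy relative to joint training. We quantify this loss for $M$ equally likely classes and conditionally independent observations. The agents have arbitrary model families with a free output layer, and the log-likelihood ratios of the model outputs are bounded by $\beta$. The *price of independent training* is the worst-case factor that the best independent rule loses in the error exponent, when each agent knows only its own distributions. We show that the price is within a factor of 6 of $(M-1)\min\{M,2+\beta/2\}$. It tends to $M-1$ as $\beta\to0$ and to $M(M-1)$ as $\beta\to\infty$. We also characterize it exactly for two classes, and find its exact asymptotics when $M$ and $\beta$ both grow. One randomized training rule, followed by DeGroot averaging, attains all the upper bounds. In contrast, for $M\ge3$, selecting a model by minimizing a calibrated loss such as cross-entropy has infinite price. For finite-output models of finite VC dimension, we extend the guarantee to finitely many samples and communication rounds.

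## 1 Introduction

Classifiers that belong to different devices or organizations often cannot be trained together, although they can consult one another when a prediction is needed. Hu, Kayaalp and Sayed [1] formalized this situation: each agent trains alone, and the network averages the resulting scores by the DeGroot rule [3]. The first question they raise is what independent training costs. They compare two sufficient guarantees for identical agents that split a dataset. This leaves open what heterogeneous agents lose, whether any loss is unavoidable, and how an agent should train if it expects to collaborate.

This work addresses these questions by comparing against the best *joint* choice of models from the same families. A loss arises even with unlimited data. An agent of limited capacity must decide which distinctions between classes to learn, without knowing which distinctions the rest of the network will supply.

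### 1.1 Main contributions

Throughout, the labels are uniform, the observations are conditionally independent, output layers are unrestricted, and log-likelihood ratios are bounded by $\beta$.

- *How much must independent training lose?* Theorem 1 gives the price within a factor of 6 for all $M$ and $\beta$, and with sharp constants in four regimes. The price does not depend on the number of agents, the graph, or the architectures. The lower bounds cover every independent rule, even with shared randomness and Bayes-optimal fusion.
- *Is ordinary training good enough?* Proposition 1 shows that it is not once $M\ge3$. Every deterministic rule has infinite price, and so does risk minimization with any nonnegative calibrated loss.
- *Does the guarantee survive limited data and communication?* For finite-output models of finite VC dimension, Theorem 2 compares each agent at each round with the jointly trained optimum. Finite samples cost an additive term in the exponent. Finite communication costs a factor that tends to one.

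### 1.2 Related literature

The framework of [1] grew out of social machine learning [4, 5]. Its extended version [2] adds dependent observations and finite-precision messages. These works give error guarantees in terms of a decision margin. The cost of independent training in [1, 2] is a gap between two such guarantees for homogeneous agents, rather than a lower bound on what a training rule must lose.

The closest classical subject is decentralized detection. Tsitsiklis [6] showed that a designer of many identical sensors can, without asymptotic loss, divide them into $M(M-1)/2$ groups, and that a single group need not suffice when $M\ge3$. Proposition 1 is an elementary observation in that spirit. Design by the Bhattacharyya distance goes back to Kailath [7]; see also [8, 9], and [10] for its link to the exponential loss. The upper bound of 2 for two classes is essentially contained in [7]. The loss from identical sensor rules is studied in [11], and the gain from jointly designed messages is measured experimentally in [12]. We know of no earlier determination of the optimal ratio for agents that are ignorant of one another's tasks.

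Our upper bounds use Foster's theorem on electrical networks [13]. It yields the factor $M-1$ much as the Kiefer–Wolfowitz theorem [14] yields the dimension in experimental design. Composable core-sets [15] pose a related problem of choosing without knowledge of the other parties. The sharp asymptotics require a nonlinear resistance inequality, which we prove in Lemma B; other nonlinear resistances are studied in [16]. Lemma A uses the tilting argument of [17].

**Notation:** Logarithms are natural. The set of labels is $\Gamma\triangleq\{1,\dots,M\}$ with $M\ge2$, and $\mathcal P$ is the set of its $\binom M2$ unordered pairs.

## 2 Problem formulation

There are $K$ agents, and the label is uniform on $\Gamma$. Agent $k$ has a *task* $\tau_k=(p_k,\mathcal F_k)$. Here $p_k(\cdot|\gamma)$ is the law of its feature $\boldsymbol h_k$ under label $\gamma$, and $\mathcal F_k$ is a family of *models*, that is, measurable functions of $\boldsymbol h_k$. A model may output a score, an embedding or a quantized message. We write $p_f(\cdot|\gamma)$ for the density of its output with respect to a measure common to all labels. A model is *$\beta$-bounded* if

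$$p_f(z|i)\le e^\beta p_f(z|j)\qquad\text{for all } z,i,j.\tag{1}$$

All models are $\beta$-bounded, and the features are independent given the label (see Appendix A.1).

Training selects a model $f_k\in\mathcal F_k$ and an arbitrary *head* $g_k$, which maps the model output to $\mathbb R^M$. At test time the agents run

$$\boldsymbol\lambda_{k,t}=\sum_{\ell=1}^K a_{\ell k}\boldsymbol\lambda_{\ell,t-1},\qquad \boldsymbol\lambda_{k,0}=g_k(f_k(\boldsymbol h_k)),\tag{2}$$

where $A=[a_{\ell k}]$ has Perron vector $\pi$. Each agent predicts a largest coordinate of its statistic. Conditionally on training, let $P_{k,t}$ be its error probability, and let $P_e$ be that of the consensus statistic $\sum_\ell\pi_\ell\boldsymbol\lambda_{\ell,0}$.

Let $P^\star(f_1,\dots,f_K)$ be the Bayes error given all the model outputs. The benchmark for joint training is

$$E^{\mathsf{joint}}\triangleq\sup_{f_k\in\mathcal F_k}\ \log\frac1{P^\star(f_1,\dots,f_K)}.\tag{3}$$

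An *independent rule* selects $(f_k,g_k)$ as a function of $\tau_k$, $k$, $A$, and a random seed that the agents may share. It may also depend on $M$ and $\beta$. Learners that use independent local training samples are included, because such samples can be simulated from $\tau_k$ and the seed.

**Definition 1 (Price of independent training).** A ratio $R\ge1$ is *achievable* if some independent rule has the following property. For every $\delta\in(0,1)$ there is a constant $b$ such that, for all $K$, all $A$ and all $\beta$-bounded tasks,

$$\mathbb P\Big(\log\frac1{P_e}\ge\frac{E^{\mathsf{joint}}}R-b\Big)\ge1-\delta .\tag{4}$$

The price $\Pi(M,\beta)$ is the infimum of the achievable ratios.

Thus a jointly attainable error $P$ becomes an error of order $P^{1/R}$.

For two densities $p,p'$, let $c(s)\triangleq-\log\int p^{1-s}p'^{\,s}$. Their Bhattacharyya distance is $B=c(1/2)$, and their Chernoff information is $C=\max_{0\le s\le1}c(s)$. For the densities $p_f(\cdot|i)$ and $p_f(\cdot|j)$, we write $c_{ij}(f,s)$ and $B_e(f)$, where $e=\{i,j\}$. Finally, let

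$$r(\beta)\triangleq\sup\big\{C/B:\ p\ne p',\ e^{-\beta}p\le p'\le e^\beta p\big\}.\tag{5}$$

Lemma A shows that $1\le r(\beta)\le\min\{2,e^{2\beta}\}$.

## 3 Main results

### 3.1 Price of independent training

We first describe the training rule. Let

$$\psi(x)\triangleq\min\Big\{r(\beta)x,\ \frac\beta2,\ \frac{2\beta x}{\beta+2x}\Big\}.\tag{6}$$

Given a tolerance $\varepsilon$, each agent runs the following *pairwise lottery*.

1. For every $e\in\mathcal P$, find a *specialist* $f_e\in\mathcal F_k$ with $B_e(f_e)\ge(1-\varepsilon)\sup_fB_e(f)$.
2. Find a distribution $q$ on $\mathcal P$ that minimizes $R$ subject to
$$R\sum_{e'\in\mathcal P}q_{e'}B_e(f_{e'})\ge\psi(B_e(f_e))\qquad\text{for all }e\in\mathcal P.\tag{7}$$
3. Draw one specialist $f$ from $q$, independently of the other agents. Deploy it with the head $g_k(z)=\pi_k^{-1}(\log p_f(z|\gamma))_{\gamma\in\Gamma}$.

Step 1 is binary training with the exponential loss, whose optimal risk over heads is $e^{-B_e(f)}$. Step 2 is a linear program in the variables $Rq_e$. Let $\overline R(M,\beta)$ be the smallest $R\ge1$ for which (7) is feasible for every collection of $\beta$-bounded specialists.

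**Theorem 1 (Price of independent training).** *Under Assumptions 1–3, $\Pi(M,\beta)\le\overline R(M,\beta)$. The following statements hold for $\Pi$, and also with $\overline R$ in its place.*

*(a) For all $M\ge2$ and $\beta>0$,*
$$(M-1)\max\Big\{1,\tfrac16\min\{M,2+\tfrac\beta2\}\Big\}\le\Pi(M,\beta)\le(M-1)\min\{M,2+\tfrac\beta2\}.$$

*(b) For all $\beta>0$, $\Pi(2,\beta)=r(\beta)$.*

*(c) For every fixed $M$,*
$$\lim_{\beta\to0}\Pi(M,\beta)=M-1,\qquad\lim_{\beta\to\infty}\Pi(M,\beta)=M(M-1).$$

*(d) As $\min\{M,\beta\}\to\infty$, at any relative rate,*
$$\Pi(M,\beta)=(1+o(1))\,\frac{M^2}{\Lambda\big(\frac{M\log4}{\beta}\big)},\qquad \Lambda(a)\triangleq\begin{cases}(1+\sqrt a)^2,&a\le1,\\ 2+2a,&a\ge1.\end{cases}$$

For two classes, the setting of [1], the lottery is trivial. Part (b) then says that training with the exponential loss is minimax optimal among all independent rules, for every $\beta$.

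For more classes, the two limits in (c) have different causes. When $\beta$ is small, $\sqrt B$ behaves like a metric. A specialist that separates two labels must then separate every other label from at least one of them, which reduces the price from quadratic to linear in $M$. When $\beta$ is large, a specialist can be extremely confident about its own pair while contributing only a bounded amount to the others. The agent then pays $\binom M2$ for not knowing which pair matters. It pays a further factor of 2 for not knowing which of the two errors on that pair matters. Part (d) describes the crossover, which occurs when $\beta$ is of order $M$.

### 3.2 Failure of standard training

A loss $\Phi:\mathbb R^M\times\Gamma\to[0,\infty)$ is *calibrated* if, for every posterior, any sequence of scores whose conditional risk tends to the infimum eventually predicts a most probable label; see [18]. Cross-entropy is an example. The risk of a model is the infimum of its expected loss over heads.

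**Proposition 1 (Infinite price).** *Let $M\ge3$ and $\beta>0$.*

*(a) No deterministic independent rule achieves a finite ratio.*

*(b) For every calibrated loss there is a $\beta$-bounded task with the following property. If all $K$ agents have this task and select the model of smallest risk, then every fusion rule has error at least $1-2/M$, whereas $E^{\mathsf{joint}}$ grows linearly in $K$.*

In (b), every agent learns the same easy distinction, and no amount of communication recovers the others.

### 3.3 Finite samples and finite communication

Suppose that agent $k$ has $N_k$ samples from each class. Suppose also that its models take at most $L_k$ values, and that their level sets have VC dimension $d_k$ (Assumption 4).

For each model $f$, the agent computes the empirical output laws $\widehat p_f(\cdot|\gamma)$. It then finds laws $\widetilde p_f$ satisfying (1) that minimize $\max_\gamma\|\sqrt{\widetilde p_f(\cdot|\gamma)}-\sqrt{\widehat p_f(\cdot|\gamma)}\|_2$. It runs the lottery with $\widetilde p_f$ in place of $p_f$, and uses the zero score on outputs to which $\widetilde p_f$ gives no mass. Define

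$$\zeta_k\triangleq\frac{L_k\big(d_k\log(2N_k+1)+\log M\big)}{N_k},\qquad \chi_{k,t}\triangleq\frac{\min_\ell\,[A^t]_{\ell k}/\pi_\ell}{\max_\ell\,[A^t]_{\ell k}/\pi_\ell}.$$

**Theorem 2 (Finite-sample, finite-time error).** *Let Assumptions 1–4 hold, and let $0<\varepsilon<1/5$ and $0<\delta<1$. With probability at least $1-\delta$ over training, for all $k$ and $t$,*

$$\log\frac1{P_{k,t}}\ge(1-5\varepsilon)\,\chi_{k,t}\,\frac{E^{\mathsf{joint}}}{\overline R(M,\beta)}-\frac{c_0e^{2\beta}}\varepsilon\Big(\log\frac M\delta+\sum_{\ell=1}^K\zeta_\ell\Big),\tag{8}$$

*where $c_0$ is an absolute constant. The same bound holds for $P_e$ with $\chi_{k,t}$ replaced by 1. If the agents know their own distributions, Assumption 4 and the terms $\zeta_\ell$ can be dropped.*

The graph enters only through $\chi_{k,t}$, which tends to 1 geometrically in $t$.

If $E^{\mathsf{joint}}$ grows linearly in $K$, it suffices that every $\zeta_\ell$ lie below a threshold independent of $K$. Taking $\delta$ exponentially small in $K$, at a small enough rate, then shows that the consensus error decays exponentially even after averaging over training. By comparison, the training term in the bound (30) of [1] does not decrease as identical agents are added. That bound concerns a different rule, and it assumes bounded scores rather than (1).

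## 4 An illustrative example

Let $M=3$, and let an agent be able to read one of three bits. The bit for the pair $\{i,j\}$ has success probability $\frac12+x$ under $i$, $\frac12-x$ under $j$, and $\frac12$ under the third label. To leading order in $x$, it contributes $2x^2$ to the exponent of its own pair and $x^2/2$ to each other pair.

The uniform lottery therefore contributes $x^2$ to every pair, and no lottery does better on all three. If the rest of the network resolves all pairs but one, joint training reads the bit for that pair and obtains $2x^2$. The ratio is $2=M-1$.

## 5 Concluding remarks

For conditionally independent agents, suitably randomized local training retains a fraction of the joint error exponent that does not deteriorate with the size of the network. Three questions remain. For fixed $\beta$ and $M\ge3$, we do not know the exact price. We do not claim that the sampling term in (8) is optimal. Finally, dependent observations, as considered in [2], are outside our analysis.

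## A Technical appendices

### A.1 Assumptions

**Assumption 1 (Conditional independence).** The label is uniform, and $\boldsymbol h_1,\dots,\boldsymbol h_K$ are independent given the label.

**Assumption 2 (Bounded log-likelihood ratios).** Every model of every agent satisfies (1).

**Assumption 3 (Network).** The matrix $A$ is left-stochastic and primitive. Its Perron vector satisfies $A\pi=\pi$, $\pi_k>0$ and $\sum_k\pi_k=1$.

**Assumption 4 (Training data; used only in Theorem 2).** The models in $\mathcal F_k$ take values in $\{1,\dots,L_k\}$. The class $\{f^{-1}(z):f\in\mathcal F_k,\ z\le L_k\}$ has VC dimension $d_k$ and satisfies the usual measurability conditions. Agent $k$ has $N_k$ i.i.d. samples from each class. The training sets are independent of one another and of the test example.

### A.2 Chernoff curves

Each curve $c$ is concave and nonnegative, with $c(0)=c(1)=0$. The function $\psi$ is concave, nondecreasing and 2-Lipschitz, with $\psi(0)=0$.

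**Lemma A.** *(a) For a $\beta$-bounded pair of densities, $B\le C\le\psi(B)$. Moreover, $r(\beta)\le\min\{2,e^{2\beta}\}$.*

*(b) For models $f_1,\dots,f_K$, let $D=\min_{i\ne j}\max_s\sum_kc_{ij}(f_k,s)$. Then*
$$D-\log M\le\log\frac1{P^\star}\le D+e^\beta\sqrt{8D}+\log M.\tag{9}$$

*Proof.* (a) By symmetry, suppose $c$ peaks at $s\le1/2$. Since $p'\ge e^{-\beta}p$, we have $C\le\beta s\le\beta/2$. Concavity on $[s,1]$ gives $C\le2B(1-s)\le2B(1-C/\beta)$. Hence $C\le2\beta B/(\beta+2B)\le2B$.

Let $p_s\propto p^{1-s}p'^{\,s}$ and $V_s=\operatorname{Var}_{p_s}\log(p'/p)=-c''(s)$. The ratio $p_s/p_{1/2}$ lies in $[e^{-\beta},e^\beta]$, so $e^{-\beta}V_{1/2}\le V_s\le e^\beta V_{1/2}$. Comparing $c$ with parabolas gives $B\ge e^{-\beta}V_{1/2}/8$ and $C\le e^\beta V_{1/2}/8$. Therefore
$$C\le e^{2\beta}B,\qquad V_s\le8e^{2\beta}B.\tag{10}$$

(b) The left inequality is the Chernoff bound with a union bound over labels. For the right one, take a pair and a value $s\in(0,1)$ attaining $D$. Let $Q,Q'$ be the two product densities, and put $X=\log(Q'/Q)$. Under the tilted density $e^DQ^{1-s}Q'^{\,s}$, the mean of $X$ is zero by optimality of $s$. Its variance is at most $8e^{2\beta}D$ by (10). Jensen's inequality gives
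$$MP^\star\ge\int\min\{Q,Q'\}\ge e^{-D}\,\mathbb E_se^{-|X|}\ge e^{-D-e^\beta\sqrt{8D}}.\qquad\square$$

### A.3 Proofs

#### A.3.1 Proof of Theorem 1: upper bounds

Theorem 2, proved in A.3.4, shows that $\overline R/(1-5\varepsilon)$ is achievable for every $\varepsilon\in(0,1/5)$. Hence $\Pi\le\overline R$, and it remains to bound $\overline R$.

**Step 1: duality.** Fix specialists $(f_e)$, and put $b_e=B_e(f_e)$. For weights $w_e>0$ on $\mathcal P$, define
$$W(f)=\sum_{e}w_eB_e(f),\qquad v_e=\frac{w_e\psi(b_e)}{W(f_e)},$$
with $v_e=0$ if $b_e=0$. Suppose that $\sum_ev_e\le V$ for all positive weights. Then
$$\sum_ew_e\psi(b_e)=\sum_ev_eW(f_e)\le V\max_eW(f_e),$$
and the outer inequality extends to nonnegative weights by continuity. By the minimax theorem, (7) is feasible with $R=V$. So it suffices to bound $\sum_ev_e$.

Since $W(f_e)\ge w_eb_e$, we have $v_e\le r(\beta)$. Thus
$$\overline R\le r(\beta)\binom M2.\tag{11}$$

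**Step 2: an electrical network on the labels.** Regard $w$ as conductances on the complete graph on $\Gamma$. Let $R_{\rm eff}(e)$ be the effective resistance across $e$, and put $\kappa_e=w_eR_{\rm eff}(e)$. Foster's theorem [13] states that
$$\sum_e\kappa_e=M-1.\tag{12}$$
The Dirichlet principle states that $\sum_{\{l,m\}}w_{lm}(x_l-x_m)^2\ge(x_i-x_j)^2/R_{\rm eff}(\{i,j\})$ for all $x\in\mathbb R^M$.

Let $\varphi(x)=-\log\cos x$ on $[0,\pi/2)$. Its power series starts with $x^2/2$ and has only even powers, with nonnegative coefficients. Hence $\varphi(x)-x^2/2$ is nonnegative and convex. The function $\sqrt\varphi$ is also convex, being an $\ell_2$ norm of nonnegative convex functions.

Fix $e=\{i,j\}$ with $b_e>0$. Let $\theta_{lm}$ be the angle between the unit vectors $\sqrt{p_{f_e}(\cdot|l)}$ and $\sqrt{p_{f_e}(\cdot|m)}$, so that $B_{\{l,m\}}(f_e)=\varphi(\theta_{lm})$. Put $\Theta=\theta_{ij}$ and $x_l=\min\{\theta_{il},\Theta\}$. Then $x_i=0$ and $x_j=\Theta$, and the triangle inequality for angles gives
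$$W(f_e)\ge\sum_{\{l,m\}}w_{lm}\,\varphi(|x_l-x_m|).\tag{13}$$
By the Dirichlet principle, $W(f_e)\ge w_e\Theta^2/(2\kappa_e)$. Also, $\Theta^2/2\ge1-\cos\Theta=1-e^{-b_e}\ge b_e/(1+b_e)$. Therefore
$$v_e\le\kappa_e\,\frac{\psi(b_e)(1+b_e)}{b_e}\le\kappa_e\big(r(\beta)+\beta/2\big).\tag{14}$$
Summing and using (12),
$$\overline R\le(M-1)\big(r(\beta)+\beta/2\big).\tag{15}$$
Together with Lemma A, (11) and (15) give the upper bounds in (a), (b) and (c).

**Step 3: a nonlinear refinement.** Part (d) requires keeping the nonquadratic part of $\varphi$. Let $M\ge3$, and let $w_i=\sum_{l\ne i}w_{il}$. For $e=\{i,j\}$, let $\rho$ be the effective resistance between $i$ and $j$ after deleting $e$. Put $\rho_i=1/(w_i-w_e)$ and $\rho_j=1/(w_j-w_e)$.

**Lemma B.** *We have $\rho\ge\rho_i+\rho_j$. If $x\in[0,\Theta]^M$ with $x_i=0$ and $x_j=\Theta<\pi/2$, then*
$$J\triangleq\sum_{\{l,m\}\ne e}w_{lm}\,\varphi(|x_l-x_m|)\ge\frac{4\varphi(\Theta/2)}{2\rho-\rho_i-\rho_j}.$$

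*Proof.* Orient the edges other than $e$ out of $i$, into $j$, and otherwise arbitrarily. On functions of these edges, use the inner product weighted by $w$. Let $y$ be the increments of $x$ along the edges. Let $z$ be the unit electrical current from $i$ to $j$, divided on each edge by its conductance. Then $\|z\|^2=\rho$ and $\langle z,y\rangle=\Theta$.

The indicators $1_i$ and $1_j$ of the edges at $i$ and at $j$ are orthogonal. They satisfy $\|1_i\|^2=1/\rho_i$ and $\langle z,1_i\rangle=1$, and likewise for $j$. Let $\bar y_i=\rho_i\langle y,1_i\rangle\in[0,\Theta]$, and define $\bar y_j$ similarly. Writing $\perp$ for the component orthogonal to $1_i$ and $1_j$, we obtain
$$\rho'\triangleq\|z^\perp\|^2=\rho-\rho_i-\rho_j,\qquad\langle z^\perp,y^\perp\rangle=\Theta-\bar y_i-\bar y_j.$$
The first identity proves the first claim.

Apply Jensen's inequality to $\varphi(x)-x^2/2$ on the edges at $i$ and on those at $j$, and discard this term on the other edges. Since $\|y\|^2=\bar y_i^2/\rho_i+\bar y_j^2/\rho_j+\|y^\perp\|^2$, this gives
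$$J\ge\frac{\varphi(\bar y_i)}{\rho_i}+\frac{\varphi(\bar y_j)}{\rho_j}+\frac12\|y^\perp\|^2.$$
Two applications of the Cauchy–Schwarz inequality yield
$$\sqrt{J(\rho_i+\rho_j+2\rho')}\ge\sqrt{\varphi(\bar y_i)}+\sqrt{\varphi(\bar y_j)}+|\Theta-\bar y_i-\bar y_j|.$$
The slope of the convex function $\sqrt\varphi$ at $\Theta/2$ is nonnegative. It is at most the slope at $\pi/4$, which is $1/\sqrt{\log4}<1$. The tangent at $\Theta/2$ therefore bounds the right side below by $2\sqrt{\varphi(\Theta/2)}$. $\square$

**Step 4: summation.** Fix $\xi\in(0,1/2)$. Note that $4\varphi(\Theta/2)=2\log\frac2{1+e^{-b_e}}$. Choose $b_0=b_0(\xi)$ such that this is at least $(1-\xi)\log4$ whenever $b_e>b_0$. Call $e$ *regular* if $b_e>b_0$ and $\kappa_e\le\xi$.

If $\kappa_e>\xi$, then $v_e\le2\le2\kappa_e/\xi$. If $b_e\le b_0$, then $v_e\le2(1+b_0)\kappa_e$ by (14). By (12), the edges that are not regular contribute $O_\xi(M)$ in total.

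Put $u_e=w_e(2\rho-\rho_i-\rho_j)$. The parallel law gives $\kappa_e=w_e\rho/(1+w_e\rho)$. For every edge, Lemma B then implies $\kappa_e\ge w_e/w_i$ and $\kappa_e\ge w_e/w_j$. So the numbers $2\kappa_e-w_e/w_i-w_e/w_j$ are nonnegative, and their sum over all edges is $2(M-1)-M$. For a regular edge,
$$u_e\le\frac{2\kappa_e}{1-\kappa_e}-\frac{w_e}{w_i}-\frac{w_e}{w_j}\le\Big(2\kappa_e-\frac{w_e}{w_i}-\frac{w_e}{w_j}\Big)+4\xi\kappa_e.$$
Consequently,
$$\sum_{e\text{ regular}}u_e\le(1+4\xi)(M-1).\tag{16}$$

Direct minimization shows that
$$\Lambda(a)=\min_{0<s\le1/2}\Big\{\frac1{1-s}+\frac as\Big\}.\tag{17}$$
Let $G(y)=1/\Lambda(1/y)$, with $G(0)=0$. Its derivative is $\frac12(1+y)^{-2}$ for $y\le1$ and $(1+\sqrt y)^{-3}$ for $y\ge1$. Hence $G$ is increasing and concave.

For a regular edge, put $s=\psi(b_e)/\beta\le1/2$. By (6), $\psi(b_e)\le2b_e(1-s)$. Now (13) and Lemma B give
$$\frac1{v_e}\ge\frac{b_e+(1-\xi)(\log4)/u_e}{\psi(b_e)}\ge\frac{1-\xi}2\Big(\frac1{1-s}+\frac{2\log4}{\beta u_es}\Big).$$
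By (17), $v_e\le\frac2{1-\xi}G\big(\frac{\beta u_e}{2\log4}\big)$. Apply Jensen's inequality over all $\binom M2$ edges, with the value 0 in place of $u_e$ for those that are not regular. Using (16) and writing $a=M\log4/\beta$, we get
$$\sum_ev_e\le\frac{M(M-1)}{1-\xi}\,G\Big(\frac{1+4\xi}a\Big)+O_\xi(M)\le\frac{1+4\xi}{1-\xi}\,\frac{M^2}{\Lambda(a)}+O_\xi(M).$$
Since $\Lambda(a)\le2+2a$, the last term is negligible as $\min\{M,\beta\}\to\infty$. Letting $\xi\to0$ proves the upper bound in (d).

#### A.3.2 Proof of Theorem 1: lower bounds

The first step turns an arbitrary independent rule into one lottery per task.

**Lemma C.** *Let $R$ be achievable, and let $\mathcal T$ be a finite set of $\beta$-bounded tasks with finite model families. There are distributions $q_\tau$ on $\mathcal F_\tau$ with the following property. For every $i\ne j$ and $\sigma\in[0,1]$, there is $s\in[0,1]$ such that*
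$$R\sum_fq_\tau(f)\,c_{ij}(f,s)\ge\max_{f\in\mathcal F_\tau}c_{ij}(f,\sigma)\qquad\text{for all }\tau\in\mathcal T.\tag{18}$$

*Proof.* For each $e\in\mathcal P$, add to $\mathcal T$ a *helper* task. Its only model is a bit whose success probabilities are close to $1/2$, equal on the two labels of $e$, and otherwise distinct.

For each $K$, take $A$ to be uniform averaging. For a seed $\omega$, let $q^K_\tau(f;\omega)$ be the fraction of indices $k$ at which the rule would select $f$ if given $\tau$. The vector $q^K$ lies in a compact set, so its law converges weakly along a subsequence. Let $q$ be a point in the support of the limit.

For a nonnegative array $x$, put $D(x)=\min_{i\ne j}\max_s\sum_{\tau,f}x_{\tau,f}\,c_{ij}(f,s)$. This function is Lipschitz and positively homogeneous. We claim that, for all weights $w_\tau\ge0$ and all models $f_\tau\in\mathcal F_\tau$,
$$R\,D\big(w_\tau q_\tau(f)\big)\ge D\big(w_\tau1\{f=f_\tau\}\big).\tag{19}$$

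To see this, normalize $w$ to sum to one and fix $\xi>0$. Along the subsequence, $\|q^K-q\|_\infty<\xi$ eventually has probability at least some $\delta_0>0$. Assign tasks to the agents i.i.d. from $w$, independently of the seed. Let $n_{\tau,f}$ count the agents with task $\tau$ and model $f$. Given the seed, $n_{\tau,f}$ is a sum of independent indicators with mean $Kw_\tau q^K_\tau(f)$.

By Chebyshev's inequality and averaging, for large $K$ some fixed assignment satisfies
$$|n_{\tau,f}/K-w_\tau q_\tau(f)|\le2\xi\quad\text{for all }\tau,f$$
with probability at least $\delta_0/2$ over the seed. Taking $\delta=\delta_0/3$ in (4), we find a seed for which the event in (4) holds as well. By (9) and $P_e\ge P^\star$,
$$\log(1/P_e)\le KD\big(w_\tau q_\tau(f)\big)+O(\xi K+\sqrt K).$$
The fraction of agents with task $\tau$ is $w_\tau+O(\xi)$, so (9) also gives
$$E^{\mathsf{joint}}\ge KD\big(w_\tau1\{f=f_\tau\}\big)-O(\xi K+1).$$
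Dividing by $K$, letting $K\to\infty$ and then $\xi\to0$ proves (19).

Now give the helper for $\{i,j\}$ a sufficiently large weight. Both minima in (19) are then attained at $\{i,j\}$, to which that helper contributes nothing. Choose $f_\tau$ to maximize $c_{ij}(\cdot,\sigma)$. For every probability vector $w$ on the original tasks, we obtain
$$\max_s\sum_\tau w_\tau\Big(R\sum_fq_\tau(f)c_{ij}(f,s)-c_{ij}(f_\tau,\sigma)\Big)\ge0.$$
The expression is linear in $w$, and continuous and concave in $s$. The minimax theorem gives (18). $\square$

The second step constructs, one pair of labels at a time, a task on which these lotteries perform badly.

**Lemma D.** *Let $p\ne p'$ be a $\beta$-bounded pair with Bhattacharyya distance $B$ and Chernoff information $C$. Let $C_0$ be the larger of the Chernoff informations between $(p+p')/2$ and each of $p,p'$. Then*
$$\Pi(M,\beta)\ge\binom M2\frac C{B+\min\{2(M-2)C_0,\ M\log2\}}.\tag{20}$$

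*Proof.* Let $R$ be achievable. After swapping $p$ and $p'$ if necessary, their curve $c$ peaks at some $\sigma\ge1/2$. Then $c(s)\le B$ for $s\le1/2$.

Let the feature have one coordinate $f_{ij}$ for each ordered pair of distinct labels. Its law is $p$ under $i$, $p'$ under $j$, and $(p+p')/2$ otherwise. Each coordinate is a $\beta$-bounded model, and
$$c_{ij}(f_{ij},s)=c(s),\qquad c_{ij}(f_{ji},s)=c(1-s).$$
Each nonempty set $S$ of coordinates defines a task. Apply Lemma C to all these tasks, and write $\bar c^{\,S}_{ij}(s)=\sum_fq_S(f)c_{ij}(f,s)$.

Fix $i<j$. Using (18) with $\sigma$ and with $1-\sigma$ gives $s_+$ and $s_-$ such that
$$\bar c^{\,S}_{ij}(s_+)\ge C/R\ \text{ whenever }f_{ij}\in S,\qquad \bar c^{\,S}_{ij}(s_-)\ge C/R\ \text{ whenever }f_{ji}\in S.$$
These two values do not depend on $S$. We build one set $S$, together with values $s_{ij}$, as follows.

- If $s_+\le1/2$, include $f_{ij}$ but not $f_{ji}$, and set $s_{ij}=s_+$.
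- Otherwise, if $s_-\ge1/2$, include $f_{ji}$ but not $f_{ij}$, and set $s_{ij}=s_-$.
- Otherwise $s_-<1/2<s_+$. Include both, and set $s_{ij}=1/2$.

In each case $\bar c^{\,S}_{ij}(s_{ij})\ge C/R$; in the third case this follows from concavity. In each case, too, the included models among $f_{ij},f_{ji}$ have $c_{ij}(f,s_{ij})\le B$.

Let $q_{ij}$ be the mass that $q_S$ puts on $\{f_{ij},f_{ji}\}$. A model whose indices avoid both $i$ and $j$ has $c_{ij}\equiv0$. A model with exactly one of these indices has $c_{ij}\le C_0$, and each model is of this kind for $2(M-2)$ pairs. Summing over all pairs gives
$$\binom M2\frac CR\le B+2(M-2)C_0.$$

For the other bound, let $\nu_i=\sum_{j\ne i}q_{ij}$, so that $\sum_i\nu_i=2$. The density $(p+p')/2$ dominates both $p/2$ and $p'/2$. Hence a model with index $i$ but not $j$ has $c_{ij}(f,s)\le s\log2$, and a model with index $j$ but not $i$ has $c_{ij}(f,s)\le(1-s)\log2$. Therefore
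$$C/R\le Bq_{ij}+\max\{\nu_i,\nu_j\}\log2.$$
Take $i$ with the smallest $\nu_i$, which is at most $2/M$, and sum over $j\ne i$. This gives $(M-1)C/R\le2B/M+2\log2$. $\square$

We now choose $p$ and $p'$ in (20).

*Two classes.* For $M=2$, (20) reads $\Pi\ge C/B$. Taking the supremum proves (b).

*Weak bits.* Take bits with success probabilities $\frac12\pm x$ and let $x\to0$. Then $B=C\sim2x^2$, and $C_0\sim x^2/2$ by (10). For every $\beta>0$, this gives
$$\Pi\ge\frac{\binom M2}{1+(M-2)/2}=M-1.$$
This completes the first limit in (c).

*Strong symmetric bits.* Put $y=2+\beta/2$. If $y\le6$, the lower bound in (a) already follows. Otherwise, take symmetric bits with likelihood ratios $e^{\pm\beta}$. Then $B=C=\log\cosh(\beta/2)\ge\beta/2-\log2\ge y/2$, and
$$\Pi\ge\frac{M-1}{2/M+(4\log2)/y}\ge\frac{(M-1)\min\{M,y\}}6.$$
This completes (a).

*Strong asymmetric bits.* Let $\beta\ge4$ and $\beta^{-1/2}\le s\le1/2$, and put $b=\beta s/(1-s)\in[2,\beta]$. Take $p=(1-e^{-\beta},e^{-\beta})$ and $p'=(e^{-b},1-e^{-b})$. All entries are at least $e^{-\beta}$, so the pair is $\beta$-bounded. Its curve $c(u)$ is within $\log2$ of $\min\{bu,\beta(1-u)\}$. Evaluating at $u=1-s$ and at $u=1/2$ gives
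$$C\ge\beta s-\log2,\qquad B\le\frac{\beta s}{2(1-s)}+\log2.$$
Hence
$$\Pi\ge M(M-1)\,\frac{1-\frac{\log2}{\beta s}}{\frac1{1-s}+\frac{(M+1)\log4}{\beta s}}.\tag{21}$$
For fixed $M$, the choice $s=\beta^{-1/2}$ proves the second limit in (c).

For (d), let $s^*$ minimize (17) at $a=M\log4/\beta$, and take $s=\max\{s^*,\beta^{-1/2}\}$. The numerator of the fraction in (21) is $1-o(1)$, and its denominator is at most $(1+o(1))\Lambda(a)$. This completes the proof of Theorem 1. $\square$

#### A.3.3 Proof of Proposition 1

(a) Let $f$ and $f'$ be the helper bits from Lemma C for the pairs $\{1,2\}$ and $\{2,3\}$. Let $\tau$ offer both. At least half of the indices would select the same model from $\tau$, say $f$. Give these agents $\tau$, and give the others the task that offers only $f$. All agents deploy $f$, so the error is at least $1/M$. Joint training can switch $\lfloor K/4\rfloor$ agents to $f'$, which gives an exponent linear in $K$ by (9).

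(b) For $u\in(0,\infty)^M$, let $H(u)=\inf_{\lambda\in\mathbb R^M}\sum_\gamma u_\gamma\Phi(\lambda,\gamma)$. This function is finite, homogeneous and concave, hence continuous. A bit with vector of success probabilities $x$ has risk $(H(x)+H(\mathbb 1-x))/M\le H(\mathbb 1)/M$.

Take $x=(\frac12,\dots,\frac12,\frac12+\xi)$ with $\xi>0$ small. The inequality is then strict. Otherwise, a minimizing sequence for $H(\mathbb 1)$ would be minimizing for both $x$ and $\mathbb 1-x$. By calibration, it would eventually both predict label $M$ and avoid it.

Let $x'$ have distinct entries close to $\frac12$. By continuity, its risk can be made larger than that of $x$. Given these two bits, every agent selects the first. Labels $1,\dots,M-1$ are then indistinguishable, so the error is at least $1-2/M$. If all agents use the second bit, the exponent is linear in $K$ by (9). $\square$

#### A.3.4 Proof of Theorem 2

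**Step 1: estimation.** Let
$$\eta_k=\sup_{f\in\mathcal F_k}\max_\gamma\big\|\sqrt{\widehat p_f(\cdot|\gamma)}-\sqrt{p_f(\cdot|\gamma)}\big\|_2 .$$
Since $p_f$ itself satisfies (1), $\sqrt{\widetilde p_f(\cdot|\gamma)}$ is within $2\eta_k$ of $\sqrt{p_f(\cdot|\gamma)}$. When the distributions are known, set $\widetilde p_f=p_f$ and $\eta_k=0$.

We use the relative VC inequalities [19, Theorem 5.1] together with Sauer's lemma. For a class of sets of VC dimension $d$ and an empirical measure $P_N$, each of $\sup(P-P_N)/\sqrt P$ and $\sup(P_N-P)/\sqrt{P_N}$ is at most
$$2\sqrt{\big(d\log(2N+1)+\log(4/\delta')\big)/N}$$
with probability at least $1-\delta'$. The larger of these two suprema bounds $|\sqrt P-\sqrt{P_N}|$ on the class. A union bound over labels and integration of the tail give
$$\mathbb E\eta_k^2\le4L_k\big(d_k\log(2N_k+1)+\log(8M)+1\big)/N_k.$$
The variables $\eta_k^2/2$ are independent and lie in $[0,1]$, where $e^x\le1+2x$. By Markov's inequality, with probability at least $1-\delta/2$,
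$$\sum_k\eta_k^2\le2\sum_k\mathbb E\eta_k^2+2\log(2/\delta).\tag{22}$$

**Step 2: perturbation.** Fix an agent, a model and labels $i\ne j$, and drop the other indices. Let $B$ and $\widetilde B$ be the true and estimated distances. Both are at most $\beta/2$.

Write $B=-\log(1-h^2/2)$ with $h=\|\sqrt{p_i}-\sqrt{p_j}\|\le\sqrt{2B}$. Its estimate satisfies $|h-\widetilde h|\le4\eta$. Hence
$$B-\widetilde B\le4e^{\beta/2}\eta\sqrt{2B}\le\varepsilon B+8e^\beta\eta^2/\varepsilon.\tag{23}$$

Let $u=\sqrt{\widetilde p_j/\widetilde p_i}-1$, with $u=0$ where both estimates vanish, and let $Z=\int p_i(1+u)$. We have $\int\widetilde p_iu=e^{-\widetilde B}-1$, $\int\widetilde p_iu^2\le2\widetilde B$ and $u\le e^{\beta/2}$. With $\Delta=\sqrt{p_i}-\sqrt{\widetilde p_i}$, we can write $p_i=\widetilde p_i+2\sqrt{\widetilde p_i}\,\Delta+\Delta^2$. The Cauchy–Schwarz inequality gives
$$Z\le e^{-\widetilde B}+2\|\Delta\|\sqrt{2\widetilde B}+e^{\beta/2}\|\Delta\|^2.$$
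Now use $\log(e^{-\widetilde B}+y)\le-\widetilde B+e^{\beta/2}y$ for $y\ge0$, and $\|\Delta\|\le2\eta$. This yields
$$-\log Z\ge(1-\varepsilon)\widetilde B-12e^\beta\eta^2/\varepsilon.\tag{24}$$

**Step 3: the lottery.** Let $m_{k,e}=\sup_{f\in\mathcal F_k}B_e(f)$ and $S_e=\sum_k\psi(m_{k,e})$. Let $X_{k,e}\in[0,\beta/2]$ be the estimated distance on $e$ of the model that agent $k$ deploys.

By (23), the specialist for $e$ has $\widetilde B_e(f_e)\ge(1-\varepsilon)^2m_{k,e}-8e^\beta\eta_k^2/\varepsilon$. The estimated laws are $\beta$-bounded, so (7) holds for them with $R=\overline R$. Conditionally on the data, the properties of $\psi$ give
$$\mathbb EX_{k,e}\ge(1-\varepsilon)^2\psi(m_{k,e})/\overline R-16e^\beta\eta_k^2/\varepsilon.\tag{25}$$
For $\alpha=4\varepsilon/\beta$, the inequality $e^{-x}\le1-x+x^2/2$ gives $\mathbb Ee^{-\alpha X_{k,e}}\le e^{-\alpha(1-\varepsilon)\mathbb EX_{k,e}}$. The draws are independent. Hence, with conditional probability at least $1-\delta/2$,
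$$\sum_kX_{k,e}\ge(1-\varepsilon)\sum_k\mathbb EX_{k,e}-\frac\beta{4\varepsilon}\log\frac{M^2}\delta\qquad\text{for all }e.\tag{26}$$

**Step 4: prediction.** Fix a training outcome satisfying (22) and (26), and fix $k$ and $t$. Let $\alpha_\ell\in[\chi_{k,t},1]$ be $[A^t]_{\ell k}/\pi_\ell$ divided by its maximum over $\ell$. For the consensus statistic, take $\alpha_\ell=1$.

Under label $i$, predicting $j$ requires $\prod_\ell(1+u_\ell)^{\alpha_\ell}\ge1$. By Markov's inequality, independence and Jensen's inequality, this event has probability at most $\prod_\ell Z_\ell^{\alpha_\ell}$. A union bound and (24)–(26) give
$$\log\frac1{P_{k,t}}\ge(1-\varepsilon)^4\chi_{k,t}\frac{\min_eS_e}{\overline R}-\frac{28e^\beta}\varepsilon\sum_\ell\eta_\ell^2-\frac\beta{4\varepsilon}\log\frac{M^2}\delta-\log M.\tag{27}$$

Finally, Lemma A(a) shows that every joint choice of models has $D\le S_e$ for all $e$. By (9),
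$$E^{\mathsf{joint}}\le S_e+e^\beta\sqrt{8S_e}+\log M\le(1+\varepsilon)S_e+2e^{2\beta}/\varepsilon+\log M.$$
Substitute this and (22) into (27). Since $(1-\varepsilon)^4/(1+\varepsilon)\ge1-5\varepsilon$, we obtain (8). $\square$
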